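# The Minimum Eigenvalue of NTK under Activation and Skip Connection Search: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum eigenvalue of the Neural Tangent Kernel (NTK) is used to rank architectures in Neural Architecture Search (NAS). Zhu, Liu, Chrysos and Cevher (2022) bound it from above and below at infinite width, when each layer chooses its own activation function and skip connection. We give a short, self-contained proof of their theorem. For the lower bound, we keep only the input-layer term of the kernel, expand one square, and obtain an almost diagonal matrix. No Hermite series or eigenvalue inequality for Hadamard products is needed, and pointwise inequalities replace the Gaussian integral estimates. The argument also improves the lower bound by a factor $r\ge\log(2N)$, where $N$ is the number of samples, and closes a gap in the original proof.

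## 1 Introduction

NAS selects a network from a search space of operations and connections. Train-free methods make this selection from a score computed at initialization. One such score is the minimum eigenvalue of the NTK (Jacot et al., 2018), which controls the convergence of gradient descent on wide networks.

Zhu et al. (2022) study a search space with five activation functions and optional skip connections. Their main result, Theorem 1, bounds the minimum eigenvalue of the infinite-width NTK for every architecture in this space. Its proof combines the Hermite series of a kernel, Schur's eigenvalue inequality, Gershgorin's theorem, and three propositions that estimate Gaussian integrals for each activation. We ask: *how much of this does the theorem need?* Our contributions are as follows.

i) We prove both bounds, with the original constants and at every depth. The lower bound is a chain of three matrix inequalities, and all five activations are covered by one elementary lemma.

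ii) Our lower bound is stronger by a factor $r$. It also holds for the kernel exactly as Zhu et al. define it, whereas their argument applies to a slightly larger kernel.

iii) One further integration by parts determines the minimum eigenvalue up to a factor linear in the depth.

iv) Zhu et al. also state a finite-width bound and a generalization bound (their Theorems 2 and 3). We do not reprove these. We show that both fail under the initialization with which they are stated.

**Technical challenges.** The NTK is a sum with one term per layer. The first term carries the full product of layer factors that appears in the theorem. However, the usual estimate bounds this term through $\lambda_{\min}(XX^\top)$, which vanishes when there are more samples than input dimensions. Earlier proofs therefore rely on later terms. We keep the first term and extract from the derivative of the first activation a high entrywise power of $XX^\top$. This power suppresses all off-diagonal entries, whatever the deeper layers are.

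## 2 Related work

**Theory of NAS:** Oymak et al. (2021) give generalization guarantees for activation search in two-layer networks. Zhu et al. (2022) consider deep networks with skip connections, and Wu et al. (2024) consider adversarial training. The model, the constants and the theorem reproved here are due to Zhu et al.

**Minimum eigenvalue of NTK:** The closest earlier proof is that of Nguyen et al. (2021, Theorem 3.2) for deep ReLU networks. It builds on Nguyen and Mondelli (2020), and Zhu et al. adapt it to their search space. We retain two of its ideas: high entrywise powers of a Gram matrix are almost diagonal, and a diagonal entry gives the upper bound.

For two-layer networks, Oymak and Soltanolkotabi (2020) and Panigrahi et al. (2020) already bound the input-layer kernel through Hermite coefficients of the derivative of the activation. The square that we expand is the one-term case of Bessel's inequality, which Karhadkar et al. (2024) apply with spherical harmonics. Our contribution is a direct way to combine these ideas for deep mixed architectures.

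## 3 Problem Settings

The inputs $x_1,\dots,x_N\in\mathbb R^d$ are the rows of $X$, and $R=XX^\top$ is their Gram matrix.

*Notation:* We write $\circ$ for the entrywise product, $R^{\circ k}$ for the entrywise power, and $\mathbf 1=R^{\circ0}$ for the all-ones matrix. The relation $U\succeq V$ means that $U-V$ is positive semidefinite (PSD). Scalar functions act entrywise on vectors. Throughout, $\xi\sim\mathcal N(0,1)$, and $h_k$ is the probabilists' Hermite polynomial of degree $k$, normalized by $\mathbb E h_k(\xi)^2=1$. The Hermite coefficients of a function $\psi$ are $\mu_k(\psi)=\mathbb E[\psi(\xi)h_k(\xi)]$.

### 3.1 Neural Networks and Search Space

A network of depth $L\ge3$ and width $m$ computes

$$f_1=\sigma_1(W_1x),\qquad f_l=\sigma_l(W_lf_{l-1})+\alpha_{l-1}f_{l-1}\quad(2\le l\le L-1),\qquad f=\langle W_L,f_{L-1}\rangle. \tag{1}$$

**Architecture search:** Each of $\alpha_1,\dots,\alpha_{L-2}\in\{0,1\}$ switches one skip connection on or off. We set $\alpha_0=0$.

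**Activation function search:** Each $\sigma_l$ is taken from Table 1, where $\eta\in(0,1)$ is fixed.

| $\sigma$ | ReLU | LeakyReLU | Sigmoid | Tanh | Swish |
|---|---|---|---|---|---|
| $\sigma(z)$ | $\max(0,z)$ | $\max(\eta z,z)$ | $\frac1{1+e^{-z}}-\frac12$ | $\tanh z$ | $\frac z{1+e^{-z}}$ |
| $\beta_1(\sigma)$ | $1$ | $1+\eta^2$ | $1/8$ | $2$ | $1$ |
| $\beta_2(\sigma)$ | $1$ | $1+\eta^2$ | $1/8$ | $2$ | $1.22$ |
| $\beta_3(\sigma)$ | $1$ | $1+\eta^2$ | $f_S(t)$ | $f_T(t)$ | $1/2$ |

*Table 1: The activations and constants of Zhu et al. Here $t=3(1+\eta^2)(2+\eta^2)^{L-3}$, and $f_S(t)$, $f_T(t)$ are the values of $2\mathbb E\,\sigma'(\sqrt t\,\xi)^2$ for Sigmoid and Tanh. The input carries no activation, and we set $\beta_1(\sigma_0)=1$.*

## 4 Main result

We give the assumption in Section 4.1, the kernel in Section 4.2, and the theorem in Section 4.3. Section 4.4 concerns the finite-width statements. The proofs are in Appendices B and C.

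### 4.1 Assumptions

**Assumption 1.** The inputs are unit vectors, and $|\langle x_i,x_j\rangle|\le C_{\max}$ for all $i\ne j$, where $0\le C_{\max}<1$.

**Remark:** This is the non-parallel data assumption of Zhu et al. We do not need the inputs to be random. Their statement omits the absolute value, but their proof uses it, and it is necessary. Indeed, for a Tanh network on two inputs the kernel tends to a singular matrix as $x_2\to-x_1$.

### 4.2 Recursive NTK

Let $A^{(1)}=G^{(1)}=R$. For $2\le l\le L$, take $z\sim\mathcal N(0,A^{(l-1)})$ and define

$$G^{(l)}=2\mathbb E[\sigma_{l-1}(z)\sigma_{l-1}(z)^\top],\qquad \dot G^{(l)}=2\mathbb E[\sigma'_{l-1}(z)\sigma'_{l-1}(z)^\top],\qquad A^{(l)}=G^{(l)}+\alpha_{l-2}A^{(l-1)}.$$

The kernel in the theorem of Zhu et al. is

$$K^{(L)}=G^{(L)}+\sum_{l=1}^{L-1}G^{(l)}\circ\dot G^{(l+1)}\circ\mathop{\bigcirc}_{p=l+2}^{L}\big(\dot G^{(p)}+\alpha_{p-2}\mathbf 1\big), \tag{2}$$

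where $\bigcirc$ is an iterated entrywise product, equal to $\mathbf 1$ when empty. As in their theorem, this recursion is the definition of $K^{(L)}$. We use no statement about convergence of finite networks.

By induction on $l$, the matrices $A^{(l)}$, $G^{(l)}$ and $\dot G^{(l)}$ have constant positive diagonals. We denote the diagonal values by $a_l$, $g_l$ and $\dot g_l$, and set

$$B=\mathop{\bigcirc}_{p=3}^{L}\big(\dot G^{(p)}+\alpha_{p-2}\mathbf 1\big),\qquad P=B_{ii}=\prod_{p=3}^L(\dot g_p+\alpha_{p-2}).$$

**Remark:** The proof of Zhu et al. treats the factor $\dot G^{(l+1)}$ in (2) as if it were $\dot G^{(l+1)}+\alpha_{l-1}\mathbf 1$. Call the resulting kernel $\widetilde K^{(L)}$. Our proofs of Theorem 1 and Corollary 2 apply without change to both kernels.

### 4.3 Minimum Eigenvalue of NTK for infinite-width

**Theorem 1.** *Under Assumption 1, for every architecture of Section 3.1 and every integer $r\ge\frac{\log(2N)}{1-C_{\max}}$,*

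$$\lambda_{\min}(K^{(L)})\ge r\,\mu_r(\sigma_1)^2\prod_{p=3}^L\big(\beta_3(\sigma_{p-1})+\alpha_{p-2}\big),$$

$$\lambda_{\min}(K^{(L)})\le\sum_{l=1}^L\beta_1(\sigma_{l-1})\prod_{p=2}^{l-1}\big(\beta_1(\sigma_{p-1})+\alpha_{p-2}\big)\prod_{p=l+1}^L\big(\beta_2(\sigma_{p-1})+\alpha_{p-2}\big).$$

**Remark:** Deleting the factor $r\ge1$ gives Theorem 1 of Zhu et al. The two bounds can be exponentially far apart in $L$, for example for Swish without skip connections. The next statement shows that this loss comes only from the tabulated constants.

**Corollary 2.** *In the same setting,*

$$r\,\mu_r(\sigma_1)^2\,P\;\le\;\lambda_{\min}(K^{(L)})\;\le\;\tfrac1N\operatorname{tr}K^{(L)}\;\le\;2LP.$$

**Remark:** The normalized trace is the score used by the Eigen-NAS algorithm of Zhu et al. For the kernel (2), it exceeds the minimum eigenvalue by a factor of at most $2L/(r\mu_r(\sigma_1)^2)$, whenever $\mu_r(\sigma_1)\neq0$.

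### 4.4 Finite-width and generalization statements

The other two theorems of Zhu et al. concern the network (1) with all weights drawn independently from $\mathcal N(0,1/m)$.

Their Theorem 2 bounds $\lambda_{\min}(JJ^\top)$ below by a positive constant independent of $m$, with probability bounded away from zero. Here $J$ is the Jacobian of the $N$ outputs with respect to the weights.

Their Theorem 3 runs one pass of stochastic gradient descent on the logistic loss and returns a uniformly random iterate. Write $q=y^\top(K^{(L)})^{-1}y$, where $y$ is the label vector. The step size is $\gamma=\kappa\sqrt q/(m\sqrt N)$, with $\kappa$ a small constant depending on $L$. At fixed depth, the claim is that for all sufficiently large $m$ the expected 0-1 error is $\widetilde O(\sqrt{q/N})+O(\sqrt{\log(1/\delta)/N})$, with probability at least $1-\delta$.

**Proposition 1.** *Let $d=2$, $L=3$ and $\alpha_1=0$, and let $m\to\infty$ with $N$ fixed.*

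*(a) If both activations are Tanh and $N=3$, then $\lambda_{\min}(JJ^\top)\to0$ in probability, for any unit inputs.*

*(b) If both activations are ReLU, the inputs are uniform on the circle, and every label is $1$, then $q\le\pi$ almost surely. Nevertheless, the 0-1 error averaged over all randomness has limit inferior at least $1/2$.*

**Remark:** Part (a) contradicts their Theorem 2. In the setting of (b), their Theorem 3 with $\delta=1/10$ would bound the limiting mean error by $1/10+\widetilde O(N^{-1/2})$, which is a contradiction for large $N$. Both failures come from the scale of the initialization, which plays no role in Theorem 1.

### 4.5 Proof sketch

Put $c=\sqrt r\,\mu_r(\sigma_1)$. The lower bound is the chain

$$K^{(L)}\;\succeq\;\dot G^{(2)}\circ R\circ B\;\succeq\;2c^2\,R^{\circ r}\circ B\;\succeq\;c^2P\,I. \tag{3}$$

The first step discards all terms of (2) except $l=1$. The second expands the square of $\sigma_1'-c\,h_{r-1}$. The third holds because $R^{\circ r}\circ B$ has diagonal $P$ and off-diagonal entries of size at most $P/(2N)$. The upper bound is obtained from the entry $K^{(L)}_{11}$.

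## 5 Conclusion

The lower bound of Zhu et al. follows from one term of the kernel and one Hermite polynomial. The deeper layers enter only through the scalar $P$, which determines the dependence on depth up to a linear factor.

Two limitations remain. As in the original theorem, the lower bound is informative only when $\mu_r(\sigma_1)\ne0$. In addition, our positive results concern the kernel (2). Finite-width and generalization guarantees for this search space need corrected statements, which we do not supply.

## References

- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.
- Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
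- Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021. arXiv:2012.11654.
- S. Oymak, M. Li, M. Soltanolkotabi. Generalization guarantees for neural architecture search with train-validation split. ICML, 2021.
- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020. arXiv:1902.04674.
- A. Panigrahi, A. Shetty, N. Goyal. Effect of activation functions on the training of overparametrized neural nets. ICLR, 2020. arXiv:1908.05660.
- I. Schur. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. J. Reine Angew. Math. 140, 1911.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
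- Y. Wu, F. Liu, C.-J. Simon-Gabriel, G. G. Chrysos, V. Cevher. Robust NAS under adversarial training: Benchmark, theory, and beyond. ICLR, 2024. arXiv:2403.13134.
- Z. Zhu, F. Liu, G. G. Chrysos, V. Cevher. Generalization properties of NAS under activation and skip connection search. NeurIPS, 2022. arXiv:2209.07238.

## Appendix introduction

- Appendix A recalls three classical facts, with proofs.
- Appendix B proves Theorem 1 and Corollary 2.
- Appendix C proves Proposition 1 and is not needed for Theorem 1.
- Appendix D compares our argument with the original one.

## A Background

**Entrywise products (Schur, 1911).** A PSD matrix is a sum of matrices $uu^\top$, and $(uu^\top)\circ(vv^\top)=(u\circ v)(u\circ v)^\top$. Hence entrywise products of PSD matrices are PSD.

**Correlation.** Let $\xi,\xi'$ be jointly Gaussian standard variables with correlation $\rho$, and let $\mathbb E\psi(\xi)^2<\infty$. Then

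$$\mathbb E[\psi(\xi)h_k(\xi')]=\rho^k\mu_k(\psi). \tag{4}$$

Indeed, $\sqrt{k!}\,h_k(z)$ is the $k$-th derivative of $e^{sz-s^2/2}$ at $s=0$. Differentiating the identity $\mathbb E[e^{s\xi'-s^2/2}\mid\xi]=e^{s\rho\xi-s^2\rho^2/2}$ therefore gives $\mathbb E[h_k(\xi')\mid\xi]=\rho^kh_k(\xi)$.

**Differentiation.** The standard Gaussian density $\varphi$ satisfies $\sqrt{k!}\,h_k\varphi=(-1)^k\varphi^{(k)}$, so $(h_{r-1}\varphi)'=-\sqrt r\,h_r\varphi$. For Lipschitz $\sigma$, integration by parts gives

$$\mu_{r-1}(\sigma')=\sqrt r\,\mu_r(\sigma). \tag{5}$$

## B The minimum eigenvalue of NTK for infinite-width

### B.1 Relevant Lemma

**Lemma 1.** *For $2\le l\le L$, we have $g_l\le\beta_1(\sigma_{l-1})\,a_{l-1}$ and $\beta_3(\sigma_{l-1})\le\dot g_l\le\beta_2(\sigma_{l-1})$.*

*Proof.* Write $\sigma=\sigma_{l-1}$ and $Z=\sqrt{a_{l-1}}\,\xi$. By symmetry of $Z$,

$$g_l=\mathbb E[\sigma(Z)^2+\sigma(-Z)^2],\qquad \dot g_l=\mathbb E[\sigma'(Z)^2+\sigma'(-Z)^2].$$

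We bound the two integrands pointwise.

*ReLU and LeakyReLU.* The integrands equal $(1+\eta^2)Z^2$ and $1+\eta^2$ almost surely, with $\eta$ replaced by $0$ for ReLU.

*Swish.* Here $\sigma(z)=zs(z)$ with $s\ge0$ and $s(z)+s(-z)=1$, so the first integrand is at most $Z^2$. Differentiating $\sigma(z)-\sigma(-z)=z$ gives $\sigma'(z)+\sigma'(-z)=1$, so the second integrand is $\frac12+2(\sigma'(Z)-\frac12)^2$. With $u=e^{-z}$,

$$\frac{(1+u)^2}{u}\big(1+10\sigma'(z)\big)=u+12+\frac{11}u-10\log u\;\ge\;24-10\log11>0,$$

because the middle expression has derivative $(u-11)(u+1)/u^2$ and $\log 11<2.398$. Thus $\sigma'\ge-0.1$, and hence $\sigma'(z)=1-\sigma'(-z)\le1.1$. The second integrand therefore lies in $[\frac12,1.22]$.

*Sigmoid and Tanh.* Here $\sigma(0)=0$, and $\sigma'$ is positive, even and decreasing in $|z|$. This gives both upper bounds, since $\beta_1=\beta_2=2\sigma'(0)^2$. It also gives $\dot g_l\ge2\mathbb E\,\sigma'(\sqrt t\,\xi)^2=\beta_3$, provided that $a_{l-1}\le t$.

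It remains to check this condition. Sigmoid and Tanh are bounded by $1$, and the other activations have $\beta_1\le1+\eta^2$. So $g_k\le\max\{2,(1+\eta^2)a_{k-1}\}$ for every $k\ge2$. Starting from $a_1=1$ and $a_2=g_2\le2$, induction with $a_k\le g_k+a_{k-1}$ gives $a_k\le2(2+\eta^2)^{k-2}\le t$ for $2\le k\le L-1$. ∎

### B.2 Proof of Theorem 1

**Lower bound.** We verify the three inequalities in (3), where $c=\sqrt r\,\mu_r(\sigma_1)$.

First, every term of (2) is an entrywise product of PSD matrices, and so is PSD. The term $l=1$ is $\dot G^{(2)}\circ R\circ B$.

Second, take $z\sim\mathcal N(0,R)$ and set $u=\sigma_1'(z)$ and $v=h_{r-1}(z)$. By (4) and (5), $\mathbb E[uv^\top]=cR^{\circ(r-1)}$ and $\mathbb E[vv^\top]=R^{\circ(r-1)}$. Therefore

$$0\preceq2\,\mathbb E\big[(u-cv)(u-cv)^\top\big]=\dot G^{(2)}-2c^2R^{\circ(r-1)}.$$

Multiplying entrywise by the PSD matrix $R\circ B$ gives the second inequality.

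Third, $B$ is PSD with diagonal $P$, so $|B_{ij}|\le P$. For $i\ne j$,

$$|R_{ij}|^r\le C_{\max}^r\le e^{-r(1-C_{\max})}\le\frac1{2N}.$$

Hence $\|R^{\circ r}\circ B-PI\|_{\mathrm F}\le P/2$, and so $R^{\circ r}\circ B\succeq\frac P2I$.

This proves $\lambda_{\min}(K^{(L)})\ge r\mu_r(\sigma_1)^2P$. Lemma 1 gives $P\ge\prod_{p=3}^L(\beta_3(\sigma_{p-1})+\alpha_{p-2})$.

**Upper bound.** Since every $\alpha_p$ is nonnegative, (2) gives

$$\lambda_{\min}(K^{(L)})\le K^{(L)}_{11}\le\sum_{l=1}^Lg_l\prod_{p=l+1}^L(\dot g_p+\alpha_{p-2}). \tag{6}$$

We have $a_1=g_1=1$ and $a_p=g_p+\alpha_{p-2}a_{p-1}$. Lemma 1 therefore yields

$$g_l\le\beta_1(\sigma_{l-1})\prod_{p=2}^{l-1}\big(\beta_1(\sigma_{p-1})+\alpha_{p-2}\big),\qquad \dot g_p\le\beta_2(\sigma_{p-1}).$$

Substituting these bounds into (6) completes the proof. ∎

### B.3 Proof of Corollary 2

The lower bound was proved above, and $\frac1N\operatorname{tr}K^{(L)}=K^{(L)}_{11}$. For the last inequality we use the classical Gaussian Poincaré inequality for functions vanishing at the origin, which has the following proof.

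Every $\sigma$ in Table 1 is Lipschitz with $\sigma(0)=0$. So $\psi(z)=\sigma(z)^2/z$, with $\psi(0)=0$, is Lipschitz, and $\psi'=\sigma'^2-(\sigma'-\sigma/z)^2\le\sigma'^2$ for $z\neq0$. For $Z\sim\mathcal N(0,a)$, integration by parts gives

$$\mathbb E\,\sigma(Z)^2=\mathbb E[Z\psi(Z)]=a\,\mathbb E\,\psi'(Z)\le a\,\mathbb E\,\sigma'(Z)^2.$$

Thus $g_l\le\dot g_la_{l-1}$ for $l\ge2$, and so $g_l\le a_l\le\prod_{p=2}^l(\dot g_p+\alpha_{p-2})$ for all $l$. Each of the $L$ terms in (6) is then at most $\dot g_2P\le2P$. ∎

## C Proof of Proposition 1

A $p\times n$ standard Gaussian matrix has operator norm at most $\sqrt p+\sqrt n+s$ with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2012, Corollary 5.35). So all three initial weight matrices have norm at most $3$, with probability tending to one.

Let $D_l$ be the diagonal matrix of activation derivatives in layer $l$. The gradient of $f(x)$ with respect to $(W_1,W_2,W_3)$ is

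$$\big(D_1W_2^\top D_2W_3\,x^\top,\;\;D_2W_3f_1^\top,\;\;f_2\big). \tag{7}$$

**(a)** Given the preceding layers, and when $\|W_1\|\le3$, each preactivation is a centered Gaussian of variance at most $9/m$. By a union bound, all $6m$ preactivations have size at most $m^{-1/4}$ with probability tending to one.

We have $|\tanh z-z|\le|z|^3$ and $|\tanh'z-1|\le z^2$. On the above events, (7) is therefore within Euclidean distance $O(m^{-1/2})$ of

$$\big(W_2^\top W_3x^\top,\;W_3(W_1x)^\top,\;W_2W_1x\big)$$

at each of the three inputs. This expression is linear in $x$. Since $d=2$, there is a unit vector $v$ with $\sum_iv_ix_i=0$. Then $\lambda_{\min}(JJ^\top)\le\|J^\top v\|^2=O(1/m)$.

**(b)** Almost surely no two inputs are parallel. For even $r\ge2$, $|\mu_r(\mathrm{ReLU})|=(r-3)!!/\sqrt{2\pi\, r!}\ne0$ (Nguyen et al., 2021, Section 2). So $K=K^{(3)}$ is invertible by Theorem 1.

We have $a_2=1$ and $\mathbb E\,\mathrm{ReLU}(\xi)=(2\pi)^{-1/2}$. Since covariance matrices are PSD, $K\succeq G^{(3)}\succeq yy^\top/\pi$. Evaluating both quadratic forms at $K^{-1}y$ gives $q\ge q^2/\pi$. Hence $q\le\pi$ and $\gamma=O(1/m)$.

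While all weight norms are at most $4$, each block of (7) has norm at most $16$. The logistic loss is $1$-Lipschitz. By induction over the $N$ steps, for large $m$ each matrix moves by at most $16N\gamma=O(1/m)$, and its norm stays below $4$. Every iterate therefore differs from the initial network by $O(1/m)$, uniformly on the circle.

At initialization, for any fixed unit $x$, we have $f(x)=m^{-1/2}\|f_2(x)\|\,\xi$ with $\xi$ independent of $f_2(x)$. By the law of large numbers, $\|f_2(x)\|^2\to1/4$ in probability. So, with probability at least $1/2-o(1)$, all iterates are negative at $x$ and misclassify it. Averaging over $x$ proves the claim. ∎

## D Discussion on the key points of the proof

The table compares our argument with that of Zhu et al., whose matrix steps follow Nguyen et al. (2021).

| Step | Earlier proof | This proof |
|---|---|---|
| Term of (2) retained | $l=2$ | $l=1$ |
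| First activation | Hermite series of the kernel, from an external lemma | One square, with one Hermite polynomial |
| Data and deeper layers | Gershgorin's theorem and Schur's eigenvalue inequality | One entrywise bound on $R^{\circ r}\circ B$ |
| Constants $\beta_1,\beta_2,\beta_3$ | Three propositions, each with five cases | One lemma, with three pointwise cases |
| Leading factor | $\mu_r(\sigma_1)^2$ | $r\,\mu_r(\sigma_1)^2$ |

The choice of term also matters for correctness. Zhu et al. start from

$$\lambda_{\min}(K^{(L)})\ge\sum_{l=1}^L\lambda_{\min}(G^{(l)})\prod_{p=l+1}^L(\dot g_p+\alpha_{p-2}).$$

This holds for $\widetilde K^{(L)}$ but can fail for the kernel (2). With $N=1$, $L=3$, ReLU activations and $\alpha_1=1$, the left side is $4$ and the right side is $5$. The term $l=2$ of (2) supplies only $\dot g_3$, where the theorem needs $\dot g_3+\alpha_1$. The term $l=1$ contains every skip connection and is the same in both kernels, so it proves the stated bound for both.
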